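# Optimal Deep ReLU Expression Rates for Data-to-QoI Maps in Every Data Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian inverse problem with $K$ observations and additive Gaussian noise, the data-to-QoI map sends the data to the posterior expectation of a quantity of interest (QoI). Herrmann, Schwab and Zech expressed this map to accuracy $\varepsilon$ by ReLU networks of size about $\log^{K+1}(1/\varepsilon)$, with constants depending on $K$. We prove upper and lower bounds that hold for all $K$ simultaneously, with constants independent of $K$. For fixed $K$, the exponent $K+1$ drops to $K/2+O(1)$. For $K=\log^\alpha(1/\varepsilon)$ with $\alpha\ge1$, the optimal size for uniform approximation on a ball in the noise norm is $\varepsilon^{-(\alpha-1)/(2\alpha-1)+o(1)}$. For bounded QoIs and bounded signal-to-noise ratio, we determine the optimal size for mean-square approximation on the whole data space, for every $K$, up to logarithmic factors and a fixed rescaling of that ratio. It is at most $K+\sqrt K/\varepsilon$ up to logarithms, and this is attained when $K$ is large.

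**Key words:** Deep ReLU neural networks, Bayesian inverse problems, high-dimensional data, lower bounds

**Subject Classification:** 41A25, 41A46, 41A63

## 1 Introduction

When the same Bayesian inverse problem has to be solved for many data sets, it is natural to replace the map from the data $\delta\in\mathbb R^K$ to the posterior expectation by a neural network (NN). Gaussian noise makes this map analytic, however rough the forward model is. The resulting expression rates do not depend on the dimension of the unknown, but they deteriorate quickly with the number $K$ of observations. We determine how much of this deterioration is necessary. Throughout, $L:=\log(1/\varepsilon)$.

### 1.1 Previous Work

Herrmann, Schwab and Zech [8, Theorem 5.5] proved that, on a compact set of data, accuracy $\varepsilon$ is reached by ReLU NNs of size $O(L^{K+1})$ for $K\ge2$ and $O(L^2\log L)$ for $K=1$. Constructive versions are given in [7]. The exponent $K+1$ also appears for general holomorphic functions in [14] and, up to an arbitrarily small loss, in the recent width–depth analysis [10]. For rectified power units, [14] obtains the exponent $K$. All these bounds exceed every power of $1/\varepsilon$ when $K=L$.

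Score functions of diffusion models are also quotients of Gaussian convolutions. For them, Monte Carlo arguments in the tradition of [2] give sizes polynomial in the dimension and in $1/\varepsilon$, under assumptions on the underlying density [18, 4]. Other bounds use a low intrinsic dimension of the prior [13, 20]. The related problem of approximation by finite Gaussian mixtures is studied in [12]. In our setting, plain sampling from the prior suggests $\varepsilon^{-2}$ samples, hence about $K\varepsilon^{-2}$ weights. None of these works determines the optimal NN size jointly in $K$ and $\varepsilon$.

### 1.2 Contributions

We consider the uniform error on a ball of radius $r$ in the noise norm ($q=1$), under the assumptions of [8]. We also consider the mean-square error on all of $\mathbb R^K$ at signal-to-noise ratio $r$ ($q=2$). Both are governed by

$$
\mathcal N_q(K,\varepsilon,r):=\max_{k\ge0}\min\Big\{d_k,\Big(\frac{a_k(r)}{\varepsilon}\Big)^q\Big\},\qquad d_k:=\binom{K+k-1}{k},\quad a_k(r):=\frac{r^k}{\sqrt{k!}}. \tag{1}
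$$

Up to fixed powers of $\log(K/\varepsilon)$ and a fixed rescaling of $r$, Theorems 5.4 and 6.1 show the following.

- If the weights have polylogarithmically many bits, the optimal size is $K\mathcal N_q$. It is reached at polylogarithmic depth.
- With real weights, the optimal size for $q=2$ is $K+\sqrt{K\mathcal N_2}$. For $q=1$ it lies between $K+\sqrt{K\mathcal N_1}$ and $K\sqrt{K\mathcal N_1}$.

For real weights this gives the following optimal sizes. Logarithms are omitted in the last row.

| data dimension | uniform error | mean-square error |
|---|---|---|
| $K$ fixed | $L^{K/2+O(1)}$ | $L^{K/2+O(1)}$ |
| $K=L^\alpha$, $\alpha\le1$ | $\varepsilon^{-o(1)}$ | $\varepsilon^{-o(1)}$ |
| $K=L^\alpha$, $\alpha>1$ | $\varepsilon^{-\frac{\alpha-1}{2\alpha-1}+o(1)}$ | $\varepsilon^{-\frac{\alpha-1}{\alpha}+o(1)}$ |
| $K\ge\varepsilon^{-\beta}$, $\beta>0$ | $K+\sqrt{K/\varepsilon}$, within a factor $K$ | $K+\sqrt K/\varepsilon$ |

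The upper bounds rest on Proposition 5.2, which evaluates a sum of $N$ ridge polynomials in $K$ variables, outside a small set, with about $K+\sqrt{KN}$ weights. Its proof combines three known devices: the interpolation used in the Merlin–Arthur protocols of [1, 19], Kronecker substitution, and bit extraction [3, 22]. The exceptional set is removed by a median, as in [11, 17]. The reduction to ridge sums uses Maurey's sampling argument [16] and a greedy energy increment. Both are applied to symmetric tensors in [5]. The lower bounds use the counting method of [6].

### 1.3 Outline

Section 2 fixes the two settings, and Section 3 verifies them for PDE models. Section 4 expands the numerator and denominator in Bayes' formula. Sections 5 and 6 contain the upper and lower bounds, and Section 7 concludes. Three auxiliary results are proved in the appendices.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^K$, and $\gamma$ for the standard Gaussian measure. For $t\ge0$, let $\operatorname{cl}(s;t):=\max\{-t,\min\{s,t\}\}$. Unless stated otherwise, $C,c>0$ depend only on the parameters $r,\zeta$ of Section 2. Since $\sum_k a_k(r)^2=e^{r^2}$,

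$$
a_k(r)\le e^{r^2/2},\qquad a_k(r)=2^{-k}a_k(2r)\le2^{-k}e^{2r^2},\qquad 1\le\mathcal N_q(K,\varepsilon,r)\le C\varepsilon^{-q}\quad(\varepsilon\le1). \tag{2}
$$

## 2 Bayesian Inverse Problems

Let $\pi_0$ be a prior on a measurable space $X$, let $G:X\to\mathbb R^K$ be measurable, and let $\phi\in L^1(\pi_0)$ be the QoI. The data are $\delta=G(u)+\eta$, where $u\sim\pi_0$ and $\eta\sim N(0,\Sigma)$ are independent and $\Sigma$ is positive definite. Fix $\delta_0\in\mathbb R^K$ and put

$$
x:=\Sigma^{-1/2}(\delta-\delta_0),\qquad g(u):=\Sigma^{-1/2}(G(u)-\delta_0).
$$

We regard functions of $\delta$ also as functions of $x$. By Bayes' formula, the data-to-QoI map is

$$
f:=\mathbb E^{\pi^\delta}[\phi]=\frac{Z_\phi(x)}{Z_1(x)},\qquad Z_\psi(x):=\int_X\psi(u)\,e^{x\cdot g(u)-|g(u)|^2/2}\,\pi_0(du).
$$

The law of $x$ is $Z_1\,d\gamma$. Let $r>0$ and $\zeta\in(0,1]$.

**Setting (U), $q=1$.** We assume $\|\phi\|_{L^1(\pi_0)}\le1$ and $Z_1(0)\ge\zeta$, and put $\operatorname{err}(\Psi):=\sup_{|x|\le r}|f-\Psi|$.

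**Setting (M), $q=2$.** We assume $|\phi|\le1$, $\delta_0=\mathbb E^{\pi_0}[G]$ and $|g|\le r$, and put $\operatorname{err}(\Psi):=(\int_{\mathbb R^K}|f-\Psi|^2Z_1\,d\gamma)^{1/2}$.

Setting (U) contains that of [8, Theorem 5.5]. Indeed, $Z_1(0)>0$ always holds, $\phi$ can be rescaled, and every compact set of data lies in some ball $\{|x|\le r\}$. For large $K$ a ball of fixed radius has small probability, which is the reason for also treating (M). We write $\|\cdot\|_*$ for the supremum norm on $\{|x|\le r\}$ in (U), and for the $L^2(\gamma)$ norm in (M).

**Lemma 2.1** *There are $Z_{\min}>0$ and $f_{\max}\ge1$, depending only on $r,\zeta$, such that $Z_1\ge Z_{\min}$ and $|f|\le f_{\max}$ on $\{|x|\le r\}$ in (U), and on $\mathbb R^K$ in (M).*

**Proof.** In (U), let $R:=\sqrt{2\log(2/\zeta)}$. The set $\{|g|>R\}$ contributes at most $\zeta/2$ to $Z_1(0)$, so $Z_1(x)\ge e^{-rR}\zeta/2$. Moreover $|Z_\phi(x)|\le e^{r^2/2}$. In (M), Jensen's inequality gives $Z_1\ge e^{-r^2/2}$, and we take $f_{\max}=1$. $\square$

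## 3 Examples

Let $\mathcal S(u)\in L^2(D)$ be the solution of a PDE with uncertain input $u$, observed in white noise of intensity $\sigma_\eta$ through orthonormal sensors $o_1,\dots,o_K$. Then $G_j(u)=(\mathcal S(u),o_j)_{L^2}$ and $\Sigma=\sigma_\eta^2I$. Bessel's inequality gives $|G(u)|\le\|\mathcal S(u)\|_{L^2}$. Hence, for any prior and any normalized QoI, (U) holds with $\delta_0=0$ and

$$
\zeta=\mathbb E^{\pi_0}\big[\exp(-\|\mathcal S(u)\|_{L^2}^2/(2\sigma_\eta^2))\big].
$$

If $\|\mathcal S(u)\|_{L^2}\le M$ and $|\phi|\le1$, then (M) holds with $r=2M/\sigma_\eta$. Such a bound is available for the diffusion equation with the level set priors of [8, Section 3.2.1]. It is also available for the conservation law of [8, Section 3.1.2] with any prior on the flux, since the $L^2$ norm of an entropy solution does not increase. In these examples $r$ and $\zeta$ are independent of the number of sensors.

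## 4 Regularity of the Data-to-QoI Map

### 4.1 Homogeneous Forms

Let $\mathcal H_k$ be the space of real homogeneous polynomials of degree $k$ on $\mathbb R^K$. Its dimension is $d_k$. We use the Bombieri inner product, for which the monomials are orthogonal and $\|x^\nu\|^2=\nu!/k!$. For $\omega\in\mathbb S$, let $e^k_\omega(x):=(\omega\cdot x)^k$. Then

$$
\langle T,e_\omega^k\rangle=T(\omega)\quad(T\in\mathcal H_k),\qquad\|e^k_\omega\|=1.
$$

Thus the $e^k_\omega$ span $\mathcal H_k$, and $\|T\|_\infty:=\sup_{|x|\le1}|T(x)|\le\|T\|$. Let $\mathcal C_k$ be the convex hull of $\{\pm e^k_\omega:\omega\in\mathbb S\}$, a compact set. An *$n$-term form* is a sum of at most $n$ terms $c_ie^k_{\omega_i}$ with $|c_i|\le1$.

**Lemma 4.1** *Every $T\in\mathcal C_k$ is a $(d_k+1)$-term form. For each $n\in\mathbb N$ there are an $n$-term form $T'$ and a $2n$-term form $T''$ with $\|T-T'\|\le n^{-1/2}$ and $\|T-T''\|_\infty\le n^{-1}$.*

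**Proof.** The first claim is Carathéodory's theorem. Next, $T$ is the mean of a random element of $\{\pm e^k_\omega\}$. The average of $n$ independent copies has mean squared error at most $1/n$, which gives $T'$.

Put $R_0:=T-T'$ and $R_{j+1}:=R_j-R_j(\omega_j)e^k_{\omega_j}$, where $\omega_j$ maximizes $|R_j|$ on $\mathbb S$. Then $\|R_{j+1}\|^2=\|R_j\|^2-\|R_j\|_\infty^2$, so $\sum_{j<n}\|R_j\|_\infty^2\le1/n$. Hence all $|R_j(\omega_j)|\le1$, and $\|R_j\|_\infty\le1/n$ for some $j<n$. Take $T'':=T-R_j$. $\square$

In the opposite direction, $\mathcal C_n$ contains Euclidean balls of large dimension. The proof is in Appendix A.

**Lemma 4.2** *Let $n\ge1$ and $1\le N\le d_{n-1}$ be integers. There is a subspace $V\subset\mathcal H_n$ with $KN/n\le\dim V\le KN$ such that every $T\in V$ with $\|T\|\le7^{-n}N^{-1/2}$ belongs to $\mathcal C_n$.*

### 4.2 Expansion of Numerator and Denominator

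Let $h_k$ be the orthonormal Hermite polynomials, so that $e^{ts-t^2/2}=\sum_ka_k(t)h_k(s)$. The integral $\int h_k(\omega\cdot x)h_j(\omega'\cdot x)\,d\gamma$ equals $(\omega\cdot\omega')^k$ if $j=k$, and vanishes otherwise. Hence $I_ke^k_\omega:=h_k(\omega\cdot x)$ defines linear isometries $I_k:\mathcal H_k\to L^2(\gamma)$ with mutually orthogonal ranges.

**Proposition 4.3** *For $\psi\in\{1,\phi\}$ there are $T_k\in\mathcal C_k$ such that, with convergence in $\|\cdot\|_*$,*

$$
Z_\psi(x)=\sum_{k\ge0}a_k(r)T_k(x/r)\ \text{ in (U)},\qquad Z_\psi=\sum_{k\ge0}a_k(r)I_kT_k\ \text{ in (M)}.
$$

**Proof.** Write $g=|g|\omega$ with $\omega\in\mathbb S$. Then

$$
e^{x\cdot g-|g|^2/2}=\sum_ka_k(r)\big[a_k(|g|)e^{-|g|^2/2}\big]e^k_\omega(x/r)=\sum_ka_k(r)\big[(|g|/r)^k\big](I_ke^k_\omega)(x).
$$

The first bracket lies in $[0,1]$ by (2), and so does the second in (M). Integrate against $\psi\,d\pi_0$, which has total variation at most one. The claim follows because $\mathcal C_k$ is compact, convex and symmetric, and $\sum_ka_k(r)<\infty$. $\square$

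## 5 Dimension-Uniform DNN Expression Rates

### 5.1 Definitions and Architecture of Deep ReLU NNs

As in [8, Section 5.1], a ReLU NN alternates affine maps with the componentwise activation $\sigma(t)=\max\{0,t\}$. Its *size* is the number of nonzero weights and biases, and its *depth* is the number of hidden layers.

A value is carried through a layer as $\sigma(t)-\sigma(-t)$, at the cost of $O(1)$ weights. If such layers are placed between blocks, the size of a composition is at most a fixed multiple of the sum of the sizes of the blocks; see [15]. Our counts include all carried values.

We use one standard emulation result, a rescaled form of [21, Proposition 3]. For $M\ge2$ and $\tau\in(0,1/2]$, the product on $[-M,M]^2$ is expressed with error $\tau$ by a ReLU NN of size and depth $O(\log(M/\tau))$, with weights of magnitude $O(M^2)$.

### 5.2 Ridge Polynomial Approximation

**Proposition 5.1** *Let $\tau\in(0,1/2]$ and $\psi\in\{1,\phi\}$. There are $m\le C\log(1/\tau)$, $N\le C\log(1/\tau)\,\mathcal N_q(K,\tau,2r)$ and*

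$$
F_\psi(x)=\sum_{i=1}^Np_i(\omega_i\cdot x),\quad\omega_i\in\mathbb S,\qquad\text{with}\quad\|Z_\psi-F_\psi\|_*\le2\tau .
$$

*Each $p_i(s)$ has the form $c_ia_k(r)(s/r)^k$ in (U) and $c_ia_k(r)h_k(s)$ in (M), where $|c_i|\le1$ and $k\le m$.*

**Proof.** Put $n_k:=(a_k(2r)/\tau)^q$ and consider the $k$th term in Proposition 4.3. If $n_k\le1$, discard it. By (2), this happens for all $k>C\log(1/\tau)$. If $n_k>1$ and $n_k\ge d_k$, keep $T_k$ as a $(d_k+1)$-term form. Otherwise apply Lemma 4.1 with $n=\lceil n_k\rceil$, using $T''$ in (U) and $T'$ in (M).

In each case we use at most $4\min\{d_k,n_k\}$ terms, and the error is at most $a_k(r)n_k^{-1/q}=2^{-k}\tau$. Sum over $k$. $\square$

### 5.3 Deep ReLU Approximation

A sum of $N$ ridge functions has about $KN$ parameters. The next result, proved in Appendix B, shows that a deep network needs far fewer weights.

**Proposition 5.2** *Let $K,N,m\in\mathbb N$, $A\ge2$ and $\tau\in(0,1/2]$. Let $v_1,\dots,v_N\in[-A,A]^K$, and let $p_1,\dots,p_N$ be polynomials of degree at most $m$ with coefficients in $[-A,A]$. Put*

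$$
F(y):=\sum_{i=1}^Np_i(v_i\cdot y),\qquad\Omega:=\{y\in[-1,1]^K:|v_i\cdot y|\le1\text{ for all }i\},
$$

$$
\ell:=m+\log(KNA/\tau),\qquad S:=\ell^2\big(K+\ell+\sqrt{\ell KN}\big).
$$

*With an absolute constant $C$, there are ReLU NNs that approximate $F$ with error at most $\tau$*

*(a) on $\Omega$, with size at most $CN(K+\ell^2)$, depth at most $C\ell^2$ and weights bounded by $e^{C\ell}$;*

*(b) on $\Omega$ outside a set of arbitrarily small Lebesgue measure, with size at most $CS$;*

*(c) on $\Omega$, with size at most $CKS$.*

In (M) the denominator $Z_1$ is unbounded. We therefore use a division network that needs no upper bound on its inputs. It is constructed in Appendix C.

**Lemma 5.3** *For $z>0$ and $n\in\mathbb N$ there is a ReLU NN $\Theta_n:\mathbb R^2\to[-1,1]$ of size $O(n^2)$ and depth $O(n)$, with weights of magnitude $O(1+1/z)$, such that $|\Theta_n(s,t)-\operatorname{cl}(s/t;1)|\le2^{-n}$ for all $s\in\mathbb R$ and $t\ge z$.*

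We can now state the main result.

**Theorem 5.4** *Suppose Setting (U) or (M). Let $K\in\mathbb N$, $\varepsilon\in(0,1/2]$, and*

$$
\Lambda:=\log\big(2K\operatorname{cond}(\Sigma)/\varepsilon\big),\qquad\mathcal N^+:=\mathcal N_q(K,\varepsilon,2r).
$$

*The following holds with $C$ depending only on $r$ and, in (U), on $\zeta$.*

*(i) There is a ReLU NN $\Psi$ with input $\delta$ such that $\operatorname{err}(\Psi)\le\varepsilon$ and*

$$
\operatorname{size}(\Psi)\le C\Lambda^3K\mathcal N^+,\qquad\operatorname{depth}(\Psi)\le C\Lambda^2 .
$$

*If $\Sigma=I$ and $\delta_0=0$, its weights and biases can be chosen as fixed-point numbers with at most $C\Lambda^3$ bits.*

*(ii) There is a ReLU NN $\Psi$ with input $\delta$ such that $\operatorname{err}(\Psi)\le\varepsilon$ and*

$$
\operatorname{size}(\Psi)\le C\Lambda^3K\sqrt{K\mathcal N^+}\ \text{ in (U)},\qquad\operatorname{size}(\Psi)\le C\Lambda^3\big(K+\sqrt{K\mathcal N^+}\big)\ \text{ in (M)}.
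$$

**Proof. Step 1.** We emulate $Z_1$ and $Z_\phi$. Let $\tau:=c\varepsilon$ with $c$ small, and take $F_1,F_\phi$ from Proposition 5.1, padded to the same number $N$ of terms. By (1), $\mathcal N_q(K,\tau,2r)\le c^{-q}\mathcal N^+$. Hence $m\le C\Lambda$ and $N\le C\Lambda\mathcal N^+$, and $\log N\le C\Lambda$ by (2).

Set $\rho:=r$ in (U) and $\rho:=r+\sqrt{2\log(2(K+N)/\tau^2)}$ in (M), and define

$$
y:=\frac{\delta-\delta_0}{\rho\|\Sigma\|^{1/2}},\qquad v_i:=\|\Sigma\|^{1/2}\Sigma^{-1/2}\omega_i .
$$

The map $\delta\mapsto y$ costs $O(K)$ weights. We have $\omega_i\cdot x=\rho\,v_i\cdot y$ and $|v_i|\le\operatorname{cond}(\Sigma)^{1/2}$. The coefficients of $s\mapsto p_i(\rho s)$ are bounded by $e^{r\rho+r^2/2}$. In (U) this follows from (2), and in (M) from the generating function of the $h_k$.

Proposition 5.2 therefore applies with $\ell\le C\Lambda$. For (i) we use part (a). For (ii) we use part (c) in (U) and part (b) in (M). Call the resulting networks $\tilde Z_1$ and $\tilde Z_\phi$.

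Each coordinate of $\rho y$, and each $\rho\,v_i\cdot y$, has the form $w\cdot x$ with $|w|\le1$. In (U), it follows that $y\in\Omega$ whenever $|x|\le r$. In (M), $x$ is the sum of $g(u)$ and a standard Gaussian vector, so

$$
\mathbb P(y\notin\Omega)\le2(K+N)e^{-(\rho-r)^2/2}=\tau^2 .
$$

Since $y$ has a bounded density, the exceptional set in (b) can also be given probability at most $\tau^2$. Thus $|\tilde Z_\psi-F_\psi|\le\tau$ for both $\psi$, on the whole ball in (U), and outside an event $\mathcal B$ of probability at most $4\tau^2$ in (M).

**Step 2.** We divide. With $z=Z_{\min}$ and $n=\lceil\log_2(1/\tau)\rceil$ in Lemma 5.3, put

$$
t:=\max\{\tilde Z_1,Z_{\min}\},\qquad\Psi:=f_{\max}\,\Theta_n(\tilde Z_\phi/f_{\max},t).
$$

Then $\Psi$ is within $f_{\max}\tau$ of $\hat f:=\operatorname{cl}(\tilde Z_\phi/t;f_{\max})$. Let $E:=|\tilde Z_\phi-Z_\phi|+f_{\max}|\tilde Z_1-Z_1|$. By Lemma 2.1, $|t-Z_1|\le|\tilde Z_1-Z_1|$, and hence

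$$
t|\hat f-f|\le|\tilde Z_\phi-tf|\le E,\qquad|Z_1-t|\,|\hat f-f|\le2E .
$$

Adding these gives $|\Psi-f|\le f_{\max}\tau+3E/Z_1$.

In (U) we have $E\le3(1+f_{\max})\tau$, so $\operatorname{err}(\Psi)\le C\tau$. In (M), outside $\mathcal B$,

$$
E\le E_0:=2\tau+|F_\phi-Z_\phi|+|F_1-Z_1|,\qquad\int(E_0/Z_1)^2Z_1\,d\gamma\le\frac{\|E_0\|_{L^2(\gamma)}^2}{Z_{\min}}\le\frac{36\tau^2}{Z_{\min}} .
$$

On $\mathcal B$ we use $|\Psi-f|\le2$. Again $\operatorname{err}(\Psi)\le C\tau$. Choose $c$ so that the error is at most $\varepsilon/2$.

**Step 3.** We count weights. Step 2 costs $O(\Lambda^2)$ weights and $O(\Lambda)$ layers. Part (a) gives the size and depth in (i). Since $S\le C\Lambda^3(K+\sqrt{K\mathcal N^+})$, part (b) gives (ii) in (M). Part (c) gives (ii) in (U) if $\mathcal N^+\ge K$. If $\mathcal N^+<K$, the network from (i) already satisfies that bound.

Finally, let $\Sigma=I$ and $\delta_0=0$. The network in (i) has depth at most $C\Lambda^2$, and its size and weights are at most $e^{C\Lambda}$. By induction over the layers, its output on $[-\rho,\rho]^K$ is $e^{C\Lambda^3}$-Lipschitz in the nonzero parameters within this range. Rounding them to $C\Lambda^3$ bits changes the output there by at most $\varepsilon/2$. In (M), append $\operatorname{cl}(\cdot\,;1)$ so that the estimate on $\mathcal B$ persists. $\square$

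## 6 Lower Bounds

In this section $\Sigma=I$, $\delta_0=0$ and $\zeta=1/2$, so that $\Lambda=\log(2K/\varepsilon)$. Depth and weights are unrestricted unless stated otherwise.

**Theorem 6.1** *For every $r>0$ there are $\varepsilon_0,c>0$ with the following property. Let $K\in\mathbb N$, $\varepsilon\le\varepsilon_0$ and $\mathcal N^-:=\mathcal N_q(K,\varepsilon,r/100)$. Suppose that every problem in Setting (U), respectively (M), admits a ReLU NN of size at most $W$ and error at most $\varepsilon$. Then*

$$
W\ge c\big(K+\Lambda^{-1}\sqrt{K\mathcal N^-}\big). \tag{3}
$$

*If the weights and biases of these networks all lie in one set of at most $2^b$ numbers, then*

$$
W\ge\frac{cK\mathcal N^-}{\Lambda(b+\Lambda)}. \tag{4}
$$

**Proof.** All problems below have $|\phi|\le1$ and a symmetric, finitely supported law of $g$ with mass $1/2$ at $0$. Thus $Z_1\ge1/2$, and in (M) the networks have $L^2(\gamma)$ error at most $\sqrt2\varepsilon$.

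**Step 1.** We show $W\ge K/2$. Let $\omega:=K^{-1/2}(1,\dots,1)$. Let $(g,\phi)$ equal $(0,0)$ with probability $1/2$, and each of $\pm(r\omega,1)$ with probability $1/4$. Then $f(x)=\varphi(\omega\cdot x)$, where

$$
\varphi(s)=\frac{\sinh rs}{e^{r^2/2}+\cosh rs}
$$

is odd and $\varphi'>0$. A network $\Psi$ of size less than $K/2$ ignores a set $\mathcal I$ of more than $K/2$ coordinates. It is therefore constant in the direction $w:=|\mathcal I|^{-1/2}\mathbb 1_{\mathcal I}$, and $w\cdot\omega\ge2^{-1/2}$.

In (U), comparing the points $\pm rw$ gives $\operatorname{err}(\Psi)\ge\varphi(r/\sqrt2)$. In (M), Gaussian integration by parts gives, with $\xi\sim N(0,1)$,

$$
\|f-\Psi\|_{L^2(\gamma)}\ge\int(f-\Psi)(w\cdot x)\,d\gamma\ge2^{-1/2}\,\mathbb E\varphi'(\xi).
$$

Both are impossible for small $\varepsilon_0$.

**Step 2.** We construct many problems. Let $k$ attain the maximum defining $\mathcal N^-$, and put $n:=k+1$. Since $a_k(r/100)\ge\varepsilon$, (2) gives $n\le C\Lambda$. Let $N:=\lfloor c_0\mathcal N^-\rfloor$, where $c_0=c_0(r)\le1$ is fixed in Step 3. If $N=0$, then (3) and (4) follow from Step 1. Otherwise $c_0\mathcal N^-/2\le N\le d_{n-1}$.

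Let $\varrho:=7^{-n}N^{-1/2}$. By Lemma 4.2 and a volume comparison, $\mathcal C_n$ contains $J=2^{\dim V}$ forms at mutual distance at least $\varrho/2$, and

$$
cK\mathcal N^-/\Lambda\le\log J\le K\mathcal N^- . \tag{5}
$$

Write each such form as a convex combination $T=\sum_i\lambda_is_ie^n_{\omega_i}$ with signs $s_i$. Let $R:=\sqrt n$ in (U) and $R:=r$ in (M). The prior associated with $T$ has an atom $o$ of mass $1/2$ and atoms $(i,\pm)$ of mass $\lambda_i/4$. Set

$$
g(o)=0,\quad g(i,\pm)=\pm R\omega_i,\qquad\phi(o)=0,\quad\phi(i,\pm)=(\pm1)^ns_i .
$$

We also use the QoI $\chi:=\mathbb 1_{\{o\}}$. The two data-to-QoI maps are $f_\phi=Z_\phi/Z_1$ and $f_\chi=1/(2Z_1)$. Moreover $Z_\phi(x)=\int_{\mathbb S}e^{R\omega\cdot x-R^2/2}\,d\mu_T(\omega)$, where $\mu_T$ is a signed measure of total variation at most $1/2$ with $\int e^n_\omega\,d\mu_T=T/2$.

**Step 3.** We separate the problems. Take two of the forms, $T\ne T'$, and mark the quantities belonging to $T'$ by primes. Put $\Delta:=Z_\phi-Z'_\phi$, $\mu:=\mu_T-\mu_{T'}$ and $\bar T:=(T-T')/2$. Then $\|\bar T\|\ge\varrho/4$.

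In (U), we use $n^n\ge n!$ to obtain

$$
\|\Delta\|_*\ge\int\Delta(r\omega)\,d\mu(\omega)=e^{-n/2}\sum_{j\ge0}\frac{(r\sqrt n)^j}{j!}\Big\|\int e^j_\omega\,d\mu\Big\|^2\ge e^{-n/2}a_n(r)\frac{\varrho^2}{16}.
$$

In (M), we have $\int\Delta\,I_n\bar T\,d\gamma=a_n(r)\|\bar T\|^2$. Hypercontractivity [9, Theorem 5.10] gives $\|I_n\bar T\|_{L^4(\gamma)}\le3^{n/2}\|\bar T\|$, so

$$
\|\Delta\|_{L^{4/3}(\gamma)}\ge3^{-n/2}a_n(r)\varrho/4 .
$$

Since $49\sqrt e<81$ and $7\sqrt3<81$, the lower bound in either setting is at least

$$
\tfrac1{16}a_n(r/81)N^{-1/q}\ge c_1a_k(r/100)N^{-1/q}\ge c_1c_0^{-1/2}\varepsilon .
$$

Here $c_1=c_1(r)>0$ exists because $(100/81)^k/\sqrt{k+1}$ is bounded below.

On the other hand,

$$
|\Delta|\le Z_1|f_\phi-f_\phi'|+|Z_1-Z_1'|=Z_1|f_\phi-f'_\phi|+2Z_1Z_1'|f_\chi-f'_\chi| .
$$

In (U), $Z_1,Z_1'\le e^{r^2/2}$ on the ball. In (M), their $L^8(\gamma)$ norms are at most $e^{7r^2/2}$, and we apply Hölder's inequality with $\frac34=\frac14+\frac12$. For sufficiently small $c_0(r)$, we conclude in both settings that

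$$
\max\{\|f_\phi-f'_\phi\|_*,\|f_\chi-f'_\chi\|_*\}\ge4\varepsilon . \tag{6}
$$

**Step 4.** We pass to finitely many tests. Assign to each $T$ a pair of networks approximating $(f_\phi,f_\chi)$. A *test* is a pair $(x,t)$, and its outcome on $\Psi$ is the truth value of $\Psi(x)>t$. Draw $t$ uniformly from $(-1,1)$. Independently, draw $x$ uniformly from the ball in (U), and from $\gamma$ in (M). Clipping a network to $[-1,1]$ changes no outcome and does not increase its error.

Fix $T\ne T'$, a QoI attaining the maximum in (6), and the corresponding clipped networks $\Psi,\Psi'$. In (M), their $L^2(\gamma)$ distance is at least $\varepsilon$. A test therefore distinguishes them with probability $\frac12\|\Psi-\Psi'\|_{L^1(\gamma)}\ge\varepsilon^2/4$.

In (U), the data-to-QoI maps are $\sqrt n$-Lipschitz, because their gradient is the posterior covariance of the QoI and $g$. Let $x_*$ attain the supremum in (6), and put $\vartheta:=\min\{1,\varepsilon/(4r\sqrt n)\}$. On $\{(1-\vartheta)x_*+\vartheta x:|x|\le r\}$ the two maps differ by at least $3\varepsilon$, so $|\Psi-\Psi'|\ge\varepsilon$ there. A test distinguishes the networks with probability at least $\vartheta^K\varepsilon/2$.

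In both settings the probability is at least $p:=e^{-CK\Lambda}$. By a union bound, there are $M:=\lceil2p^{-1}\log J\rceil$ tests whose outcomes distinguish all $J$ pairs of networks. By (2) and (5), $\log M\le CK\Lambda$.

**Step 5.** We count outcomes. Repeatedly delete neurons that have no nonzero incoming weight or bias. A network of size at most $W$ then has at most $W$ hidden neurons. Listing the source and target of each parameter shows that there are at most $(K+W+2)^{2W}$ possible graphs.

Fix a graph, a test, and one of the at most $2^W$ activation patterns. All preactivations, and the output minus $t$, are then polynomials of degree at most $W$ in the $W$ parameters. The signs of these at most $M2^W(W+1)$ polynomials determine all outcomes. By Warren's bound [6, Corollary 2.1], $s\ge W$ polynomials of degree at most $d$ in $W$ real variables have at most $(8eds/W)^W$ sign vectors in $\{-1,0,1\}^s$. The number of outcome vectors is therefore at most

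$$
(K+W+2)^{2W}\exp\big(CW(W+\log M)\big). \tag{7}
$$

Now $J$ is at most the square of (7). Since $K\le2W$, this gives $\log J\le CW^2\Lambda$. Together with (5) and Step 1, it proves (3).

For (4), the $J$ pairs of networks are distinct, so $J\le((K+W+2)^22^b)^{2W}$. We may assume $W\le K\mathcal N^-$. Then $\log J\le CW(b+\Lambda)$, and (5) gives (4). $\square$

Let $W_q(K,\varepsilon)$ be the least $W$ satisfying the hypothesis of Theorem 6.1, with real weights.

**Corollary 6.2** *Fix $r>0$ and let $\varepsilon\to0$.*

*(i) For fixed $K$, with constants depending on $K$,*

$$
cL^{-1}(L/\log L)^{(K-1)/2}\le W_q\le CL^3(L/\log L)^{(K-1)/2}.
$$

*(ii) Let $K=L^{\alpha+o(1)}$. If $0\le\alpha\le1$, then $W_q=\varepsilon^{-o(1)}$. If $\alpha>1$, then*

$$
W_1=\varepsilon^{-\frac{\alpha-1}{2\alpha-1}+o(1)},\qquad W_2=\varepsilon^{-\frac{\alpha-1}{\alpha}+o(1)} .
$$

*(iii) For all $K$,*

$$
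W_1\le C\Lambda^3\min\{K\varepsilon^{-1},K^{3/2}\varepsilon^{-1/2}\},\qquad W_2\le C\Lambda^3(K+K^{1/2}\varepsilon^{-1}).
$$

*If $K\ge\varepsilon^{-\beta}$ with $\beta>0$ fixed, then $W_q\ge c_\beta(K+\Lambda^{-1}K^{1/2}\varepsilon^{-q/2})$. In particular, no bound polynomial in $K$ can have a smaller power of $1/\varepsilon$ than $q/2$.*

**Proof.** By Theorems 5.4 and 6.1, it suffices to estimate $\mathcal N_q$ for an arbitrary fixed radius. Write $k=\theta L/\log L$. By Stirling's formula and $K^k/k!\le d_k\le(K+k)^k/k!$, uniformly for $0\le\theta\le3$,

$$
\log(a_k/\varepsilon)=(1-\theta/2)L+o(L),\qquad\log d_k=\theta(\alpha-1)_+L+o(L),
$$

where the second relation assumes $K=L^{\alpha+o(1)}$. For $\theta>3$ and large $L$ we have $a_k<\varepsilon$, so these $k$ do not contribute. Therefore

$$
\frac{\log\mathcal N_q}{L}\to\max_{\theta\ge0}\min\{\theta(\alpha-1)_+,\,q(1-\theta/2)\}=\frac{2q(\alpha-1)_+}{2(\alpha-1)_++q}.
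$$

This proves (ii). For fixed $K$ we have $d_k\asymp(k+1)^{K-1}$. The choice $k=\lfloor L/\log L\rfloor$ and the restriction $\theta\le3$ give $\mathcal N_q\asymp(L/\log L)^{K-1}$, hence (i). The upper bounds in (iii) follow from (2). For the lower bound, $k=\lceil q/\beta\rceil$ gives $\mathcal N_q\ge c_\beta\varepsilon^{-q}$. $\square$

**Remark 6.3** By Theorem 5.4, the upper bound in (i) holds for every $\Sigma$, every prior and every compact set of data. It improves [8, Theorem 5.5] by a factor $\log L$ for $K=3$ and by a power of $L$ for $K\ge4$.

For $K\le2$ the factor $L^3$ is wasteful, and it is better to truncate Proposition 4.3 at degree $m=O(L/\log L)$. Generate the $O(m^K)$ monomials by doubling the degree at each stage, with one product network of size $O(L)$ per monomial. With Lemma 5.3 this gives size $O(L^2+L^{K+1}/\log^KL)$, again below the bound in [8].

## 7 Conclusions and Extensions

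At a fixed signal-to-noise ratio, data-to-QoI maps can be expressed without a curse of dimensionality in the number of observations. The optimal size is subpolynomial in $1/\varepsilon$ up to $K=L^{1+o(1)}$. Beyond this threshold, Corollary 6.2 gives the exact exponent for every polylogarithmic $K$.

Some normalization of the signal is necessary. The ball $\{|x|\le r\}$ contains $2^K$ points at mutual distance at least $r/2$. Let $g$ be uniform on $J=\min\{2^K,\lfloor e^{r^2/8}/4\rfloor\}$ of them. When $x$ is one of these points, the posterior gives it mass at least $4/5$. Networks with uniform error $1/2$ for all $\pm1$-valued QoIs must then realize $2^J$ sign patterns, and (7) forces $W(W+\log(KJ))\ge cJ$. This is exponential in $K$ when $r^2\ge K$.

The square-root gain in Theorem 5.4(ii) uses weights of high precision, and (4) shows that this is unavoidable. One gap remains: for the uniform error with real weights, our bounds differ by up to a factor $K$. It comes from the median in Appendix B, and we do not know whether it can be removed.

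## A Proof of Lemma 4.2

Put $k:=n-1$ and choose a set $\mathcal I$ of $N$ multi-indices of order $k$. Let $V$ be spanned by the monomials $x_jx^\nu$ with $1\le j\le K$ and $\nu\in\mathcal I$. Each monomial arises from at most $n$ pairs $(j,\nu)$, which gives the bounds on $\dim V$. Assigning each monomial to one such pair, we can write $T\in V$ as

$$
T=\sum_{\nu\in\mathcal I}x^\nu(w_\nu\cdot x),\qquad\text{with}\quad\|T\|^2\ge\sum_{\nu\in\mathcal I}\frac{\nu!}{n!}|w_\nu|^2 . \tag{8}
$$

Let $p\in\mathcal H_n$ with $\|p\|_\infty\le1$, and let $z\in\mathbb C^K$. The trigonometric polynomial $\theta\mapsto p(\operatorname{Re}(e^{\mathrm i\theta}z))$ is bounded by $|z|^n$, and its $n$th Fourier coefficient is $2^{-n}p(z)$. Hence $|p(z)|\le(2|z|)^n$. Cauchy's estimate on a circle of radius one then gives $|w\cdot\nabla p(z)|\le4^n|w|$ for $|z|\le1$ and $w\in\mathbb R^K$.

Apply Cauchy's estimate again, in the variables with $\nu_j>0$ and with radii $\sqrt{\nu_j/k}$. This polydisc lies in the unit ball. Since $\prod_{\nu_j>0}(k/\nu_j)^{\nu_j}\le e^kk!/\nu!$ and $4\sqrt e<7$,

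$$
|\langle x^\nu(w\cdot x),p\rangle|=\frac{|\partial^\nu(w\cdot\nabla p)(0)|}{n!}\le\frac{\nu!}{n!}\Big(\frac{e^kk!}{\nu!}\Big)^{1/2}4^n|w|\le7^n\Big(\frac{\nu!}{n!}\Big)^{1/2}|w| .
$$

By (8), the Cauchy–Schwarz inequality and homogeneity, $|\langle T,p\rangle|\le7^n\sqrt N\,\|T\|\,\|p\|_\infty$ for all $p\in\mathcal H_n$. The support function of $\mathcal C_n$ is $p\mapsto\|p\|_\infty$, so the claim follows by separation. $\square$

## B Proof of Proposition 5.2

For (a), compute the $N$ inner products with $KN$ weights. Evaluate each $p_i$ by Horner's rule, using $m$ product networks of accuracy $\tau/(mN)$ and range $(m+1)A+1$. Since $|v_i\cdot y|\le1$, the errors add up to at most $\tau$. Each polynomial costs $O(m\ell)$ weights and layers.

For (b) and (c), we encode $P$ ridge terms in a single integer, add these integers, and decode only the sum.

**Step 1 (interpolation).** Let $P:=\lceil\sqrt{KN/\ell}\rceil$ and $J:=\lceil N/P\rceil$. After adding zero terms, we can write

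$$
F(y)=\sum_{j=1}^J\sum_{l=1}^P\sum_{k=0}^mc_{jlk}(v_{jl}\cdot y)^k .
$$

Put $Q:=2P+1$ and $t_l:=e^{2\pi\mathrm il/Q}$. Let $b$ be the least integer for which $\beta:=3KQA2^{-b}$ satisfies $6JP(m+1)mA\beta\le\tau$. Then $b\le C\ell$ and $\beta\le1/m$.

Given $w_1,\dots,w_P\in[-A,A]$, the polynomial

$$
\sum_{s=0}^{2P}\hat w_st^s,\qquad\hat w_s:=\frac2Q\sum_{l=1}^Pw_l\cos\frac{2\pi ls}Q\in[-A,A],
$$

takes the value $w_l$ at $t_l$. Rounding each $2^b\hat w_s$ gives $w^*\in\mathbb Z[t]$ of degree at most $2P$ with

$$
|2^{-b}w^*(t_l)-w_l|\le Q2^{-b},\qquad\|w^*\|_1\le Q(2^bA+1).
$$

Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients. For fixed $j$, apply this construction to the $i$th coordinates of $v_{j1},\dots,v_{jP}$ to obtain $V_{ji}\in\mathbb Z[t]$. Apply it to $c_{j1k},\dots,c_{jPk}$ to obtain $C_{jk}\in\mathbb Z[t]$.

For $n\in\mathbb Z^K$ with $|n|_\infty\le2^{b+1}$, define

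$$
U_j:=\sum_{i=1}^Kn_iV_{ji},\qquad Y:=\sum_{j=1}^J\sum_{k=0}^m2^{2b(m-k)}C_{jk}U_j^k=\sum_{s=0}^DY_st^s,\qquad D:=2P(m+1).
$$

The $Y_s$ are integers. Since $\|\cdot\|_1$ is submultiplicative, there is an integer $h\le C\ell^2$, independent of $n$, such that all $|Y_s|<2^{h-1}$.

Suppose $y\in\Omega$ and $|n-2^by|_\infty\le1$. Then $\tilde s_{jl}:=2^{-2b}U_j(t_l)$ is within $K(2Q+A)2^{-b}\le\beta$ of $v_{jl}\cdot y$. Likewise $\tilde c_{jlk}:=2^{-b}C_{jk}(t_l)$ is within $\beta$ of $c_{jlk}$. Using $(1+\beta)^m\le e$, we get

$$
|\tilde c_{jlk}\tilde s_{jl}^k-c_{jlk}(v_{jl}\cdot y)^k|\le e\beta(1+mA)\le6mA\beta .
$$

Moreover $2^{-b(2m+1)}Y(t_l)=\sum_{j,k}\tilde c_{jlk}\tilde s_{jl}^k$. Summing over $l$ and taking real parts yields

$$
\Big|F(y)-\sum_{s=0}^D\lambda_sY_s\Big|\le\tau,\qquad\lambda_s:=2^{-b(2m+1)}\sum_{l=1}^P\cos\frac{2\pi ls}Q . \tag{9}
$$

The next three steps compute $\sum_s\lambda_sY_s$ exactly.

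**Step 2 (digits of the input).** Let $\theta\in(0,1]$. Suppose that $w\in[0,2^{\mu+1})$, with $\mu\in\mathbb N_0$, has fractional part at most $1-\theta$. Then its binary digit of weight $2^\mu$ is

$$
\theta^{-1}\big(\sigma(w-2^\mu+\theta)-\sigma(w-2^\mu)\big). \tag{10}
$$

Subtracting $2^\mu$ times this digit preserves the fractional part, so the operation can be iterated.

Fix a shift $\xi\in[0,1)$ and put $n_i:=\lfloor2^by_i+\xi\rfloor$. Call $y\in[-1,1]^K$ *good for $\xi$* if all $2^by_i+\xi$ have fractional part at most $1-\theta$. For such $y$, applying (10) to $2^by_i+\xi+2^{b+1}$ produces bits $z_{i\mu}$ with

$$
n_i=-2^{b+1}+\sum_{\mu=0}^{b+1}2^\mu z_{i\mu}.
$$

This costs $O(Kb^2)$ weights.

**Step 3 (evaluation at a large integer).** Let $B:=2^h$. Each $U_j(B)$ is a fixed affine function of the $K(b+2)$ bits $z_{i\mu}$. For $z\in\{0,1\}$ and $|w|\le M$,

$$
zw=\sigma\big(w-M(1-z)\big)-\sigma\big(-w-M(1-z)\big).
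$$

Hence the update $w\mapsto wU_j(B)+\text{const}$ is realized exactly with $O(Kb)$ weights. One layer forms the products $z_{i\mu}w$, and a second stores the result in two neurons. Only finitely many values of $w$ occur, so one $M$ works for all of them.

Start from $w=C_{jm}(B)$ and apply $m$ updates with the constants $2^{2b(m-k)}C_{jk}(B)$, for $k=m-1,\dots,0$. Run the $J$ groups in parallel and add the results. This computes the integer $Y(B)$ with $O(JmKb)$ weights.

**Step 4 (decoding).** The integer

$$
Y(B)+\frac B2\sum_{s=0}^DB^s=\sum_{s=0}^D(Y_s+B/2)B^s
$$

has the base-$B$ digits $Y_s+B/2\in(0,B)$. Therefore $\sum_s\lambda_sY_s$ is a fixed affine function of its $h(D+1)$ binary digits. Extract these one at a time by (10) with $\theta=1$, and add their contributions to a running sum. This needs constant width and $O(hD)=O(\ell^3P)$ weights.

The total size is $O(K\ell^2+JK\ell^2+P\ell^3)=O(S)$, independently of $\theta$. By (9), the error is at most $\tau$ at every $y\in\Omega$ that is good for $\xi$. The points that are not good have Lebesgue measure at most $2^KK\theta$. This proves (b).

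**Step 5 (median).** Take $\theta<1/(2K+1)$ and run the networks for the $2K+1$ shifts $\xi=j/(2K+1)$, $0\le j\le2K$, in parallel. Each coordinate of $y$ violates the condition in Step 2 for at most one shift. For every $y\in\Omega$, at least $K+1$ outputs therefore lie within $\tau$ of $F(y)$, and so does their median. An odd–even transposition sort computes the median with $O(K^2)$ minimum and maximum gates, each of constant size. This proves (c). $\square$

## C ReLU Neural Network Approximation of Quotients

We prove Lemma 5.3 with a continuous variant of binary long division. Put $\Theta_0:=0$ and

$$
\Theta_n(s,t):=\operatorname{cl}\Big(\frac sz;\ \frac{1+\Theta_{n-1}(2|s|-t,\,t)}2\Big).
$$

By induction, $|\Theta_n|\le1$ everywhere.

Let $t\ge z$ and $\theta:=\operatorname{cl}(s/t;1)$. The error bound is trivial for $n=0$. Since $\operatorname{cl}((2|s|-t)/t;1)=2|\theta|-1$, the bound for $n-1$ shows that the clipping level $a$ in the definition of $\Theta_n$ is within $2^{-n}$ of $|\theta|$. Now $\Theta_n=\operatorname{sgn}(s)\min\{|s|/z,a\}$ and $|s|/z\ge|\theta|$. The minimum thus lies between $a$ and $|\theta|$, which proves the bound for $n$.

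To realize $\Theta_n$, compute and carry the $n$ iterates of $s\mapsto2|s|-t$, and then apply the $n$ clippings in reverse order. This takes $O(n)$ layers with $O(n)$ weights each. $\square$
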